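\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A nearly tight sample bound for strong solutions of stochastic monotone variational inequalities}
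\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known sample bounds for making the residual of a stochastic monotone variational inequality small carry powers of $\log\kappa$, where $\kappa=HR/\eps$ involves the Lipschitz constant $H$ and the distance $R$ to a solution. For gradients of convex risks, Foster et al.\ (2019) placed the sample complexity between $\sigma^2/\eps^2$ and $(\sigma^2/\eps^2)\log^3\kappa$, and asked whether the dependence on $H$ can be removed. We show that it cannot, and determine it up to a doubly logarithmic factor. A proximal method with replayed multipliers reaches residual $\eps$ from $O((\sigma^2/\eps^2)\log\kappa)$ monotone samples, in every dimension and under convex constraints. Conversely, every learner needs $\Omega((\sigma^2/\eps^2)\log\kappa/\log\log\kappa)$ samples, even for smooth convex losses observed in full.
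\end{abstract}

\section{Introduction}

Stochastic monotone variational inequalities give a common formulation of convex risk minimization, convex--concave games and many equilibrium problems \citep{nemirovski2009,juditsky2011}. One observes independent monotone operators $G_{z_1},\dots,G_{z_n}$ of variance $\sigma^2$, and seeks a point where their mean $G$ nearly vanishes, up to the normal cone of the constraints. Weak criteria, such as the excess risk, can be met at the rate $n^{-1/2}$ with no dependence on dimension or smoothness \citep{nemirovski2009,shalev2009}. A strong solution must make the residual small at the returned point itself. Our purpose is to determine how many more samples this requires.

Let $G$ be $H$-Lipschitz, let $R$ bound the initial distance to a solution, and put $\kappa=HR/\eps$. For convex risks, Allen-Zhu \citep{allenzhu2018} introduced recursive regularization and reached gradient norm $\eps$ at a statistical cost of $\sigma^2/\eps^2$ times logarithmic factors. Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth \citep{foster2019} showed that the sample complexity $n^\star$, for a learner that sees each convex loss in full, satisfies
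\begin{equation}\label{eq:known}
\frac{\sigma^2}{\eps^2}\ \lesssim\ n^\star\ \lesssim\ \frac{\sigma^2}{\eps^2}\,\log^3\kappa .
\end{equation}
They proved that one logarithm is necessary when a sample reveals only a noisy gradient at one point. They left open whether any dependence on $H$ is necessary in \eqref{eq:known}. Residual guarantees have since been extended to saddle points and monotone operators \citep{cai2022,chen2024,ji2026}. Those results count first-order oracle calls, and the sharpest of them are stated up to logarithmic factors. Uniform laws of large numbers can fail for subdifferentials \citep{tian2025}, but such a failure does not rule out other estimators.

We answer the question of \citep{foster2019} and identify the power of the logarithm, through three results.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt,topsep=2pt]
\item \emph{Necessity of smoothness.} Every learner needs $\Omega((\sigma^2/\eps^2)\log\kappa/\log\log\kappa)$ samples, already for unconstrained convex minimization (Theorem~\ref{thm:lower}).
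\item \emph{Localization without smoothness.} With no Lipschitz assumption, $n$ samples give a point within $O(Re^{-cn\eps^2/\sigma^2})$ of the set of $\eps$-solutions. The exponent is optimal up to its own logarithm (Theorem~\ref{thm:local} and Corollary~\ref{cor:local}).
\item \emph{Sufficiency of one logarithm.} For constrained monotone problems, $O((\sigma^2/\eps^2)\log\kappa)$ samples suffice (Theorem~\ref{thm:upper}). The gap in \eqref{eq:known} thus shrinks from $\log^3\kappa$ to $\log\log\kappa$.
\end{enumerate}

\section{Statistical setting}

Let $W\subset\R^d$ be nonempty, closed and convex, with normal cone $\Ncal_W$, and fix $x_0\in W$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants.

\begin{definition}[Admissible operator]
A map $G:W\to\R^d$ is \emph{admissible} if it is continuous and $\ip{G(x)-G(y)}{x-y}\ge0$ for all $x,y\in W$.
\end{definition}

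For admissible $G$, the operator $G+\Ncal_W$ is maximal monotone \citep{rockafellar1970}. By Minty's theorem \citep{min1962}, for all $\eta>0$ and $p\in\R^d$ there is a unique $y\in W$ with $(p-y)/\eta\in G(y)+\Ncal_W(y)$. The \emph{resolvent} $J_{\eta G}:p\mapsto y$ is $1$-Lipschitz.

\begin{assumption}[Monotone samples]\label{ass:basic}
The data $z$ have law $P$, and $(x,z)\mapsto G_z(x)$ is measurable. Each $G_z$ is admissible, so is $G:=\E G_z$, and $\E\|G_z(x)-G(x)\|^2\le\sigma^2$ for all $x\in W$.
\end{assumption}

\begin{definition}[Strong solutions]
The \emph{residual} of $x\in W$ is $\res(x):=\dist(0,G(x)+\Ncal_W(x))$. The set of \emph{$\eps$-solutions} is $\Scal_\eps:=\{x\in W:\res(x)\le\eps\}$.
\end{definition}

If $W=\R^d$, then $\res(x)=\|G(x)\|$. If $W$ is bounded, the strong (Stampacchia) gap $\sup_{y\in W}\ip{G(x)}{x-y}$ is at most $\operatorname{diam}(W)\res(x)$.

\begin{assumption}[Initial distance]\label{ass:dist}
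Some $x^\star\in\Scal_0$ satisfies $\|x^\star-x_0\|\le R$.
\end{assumption}

\begin{assumption}[Lipschitz mean]\label{ass:lip}
The mean operator $G$ is $H$-Lipschitz on $W$.
\end{assumption}

\begin{definition}[Sample complexity]
A \emph{learner} is a measurable, possibly randomized rule that knows $W,x_0,\sigma,H,R,\eps$, observes $n$ independent operators $G_{z_i}$ in full, and returns $\hat x\in W$. The \emph{sample complexity} $n^\star$ is the least $n$ such that, for all $d,W,x_0$, some learner has $\E\res(\hat x)\le\eps$ on every instance satisfying Assumptions~\ref{ass:basic}--\ref{ass:lip}.
\end{definition}

\section{Failure of learning without smoothness control}\label{sec:lower}

Our hard risks ask for $r$ means in succession, each chosen according to the earlier answers. An accurate answer is detectably correlated with some sample, and that sample is useless at all later levels. This is the mechanism of fingerprinting attacks in adaptive data analysis \citep{hardt2014,steinke2015}, with an inner-product test as in \citep{dwork2015}. Livni \citep{livni2024} related such attacks to the estimation of gradients along an optimization trajectory.

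Two further difficulties arise because our learner sees each loss everywhere. A loss must not disclose which answers would expose it. The risk must also remain convex, and hard, at points that lie between two branches.

\paragraph{Parameters.}
Fix an integer $r\ge2$ and set
\begin{gather*}
N=50r,\qquad \tau=\frac1{50r},\qquad Q'=100r,\qquad M=r+100rN(Q'/\tau)^2,\\
Q=100rM,\qquad h=\frac1{20\sqrt M}.
\end{gather*}
Let $\Omega=\{0,\frac1Q,\dots,\frac{Q-1}Q\}\times\{0,\frac1{Q'},\dots,\frac{Q'-1}{Q'}\}$ carry the uniform law. We write $\omega\in\Omega^r$ as $\omega_j=(\theta_j,\theta'_j)$, $1\le j\le r$. For every real $t$,
\begin{equation}\label{eq:shift}
\Prob\big(\dist(t+\theta_j,\Z)<1/Q\big)\le 2/Q,\qquad
\Prob\big(\dist(t+\theta'_j,\Z)<1/Q'\big)\le 2/Q'.
\end{equation}

\paragraph{Auxiliary maps.}
There are an absolute constant $K\ge3$ and a smooth $\psi:\R^M\to\R^M$ with
\[
\psi(s)=s\ \text{ for }\|s\|\le3,\qquad \psi(s)=0\ \text{ for }\|s\|\ge K,\qquad \|D\psi\|\le1,\qquad\|D^2\psi\|\le\tfrac14 .
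\]
To obtain it, start from $s\mapsto\varphi(\|s\|)s/\|s\|$, where $\varphi$ is smooth and $1$-Lipschitz, $\varphi(t)=t$ on $[0,3]$, and $\varphi=0$ on $[9,\infty)$. Then dilate the graph by a large absolute factor. Similarly, fix a smooth radial $q:\R^M\to\R$ with
\[
q(s)=\tfrac12\|s\|^2\ \text{ for }\|s\|\le K,\qquad 0\preceq\nabla^2q\preceq I,\qquad \|\nabla q\|\le K+1 .
\]
Note that $\|\nabla q(s)\|\ge3$ whenever $\|s\|\ge3$.

Let $\pi:\R\to[0,1]$ be smooth and $1$-periodic, with $|\pi'|\le CQ$ and $|\pi''|\le CQ^2$, equal to $0$ within $1/(2Q)$ of $\Z$ and to $1$ at distance at least $1/Q$ from $\Z$. Define a rounding and its cutoff by
\[
b(s,\theta):=\big(\lfloor\psi(s)_p/h+\theta\rfloor\big)_{p=1}^M,\qquad
\chi(s,\theta):=\prod_{p=1}^M\pi\big(\psi(s)_p/h+\theta\big).
\]
The rounding takes finitely many values, and
\begin{equation}\label{eq:round}
\|h\,b(s,\theta)-\psi(s)\|\le h\sqrt M=0.05 .
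\end{equation}
Write $\hat b=b/\|b\|$, with $\hat b=0$ if $b=0$.

\begin{definition}[Random tree]\label{def:tree}
A \emph{node of level} $j\le r$ is a sequence $\nu=((\omega_1,b_1),\dots,(\omega_{j-1},b_{j-1}))$, where $\omega_i\in\Omega$ and $b_i$ is a possible value of the rounding. Each node carries an equivalence relation $\sim_\nu$ on $[N]$ and vectors $\xi_{\nu,1},\dots,\xi_{\nu,N}\in\R^M$, generated from the root downwards.

At the root all indices are equivalent. Given $\sim_\nu$, apply a fresh Haar-distributed orthogonal matrix to a fixed tuple, chosen so that
\begin{equation}\label{eq:gram}
\ip{\xi_{\nu,k}}{\xi_{\nu,l}}=\mathbf 1\{k=l\}+\mathbf 1\{k\sim_\nu l\}.
\end{equation}
At the child of $\nu$ labeled $((\theta,\theta'),b)$, two indices $k,l$ are equivalent if and only if $k\sim_\nu l$ and
\[
\big\lfloor\ip{\hat b}{\xi_{\nu,k}}/\tau+\theta'\big\rfloor=\big\lfloor\ip{\hat b}{\xi_{\nu,l}}/\tau+\theta'\big\rfloor .
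\]
\end{definition}

A tuple satisfying \eqref{eq:gram} exists because $M\ge2N$. Take an orthonormal family with one vector per class and one per index, and give each index the sum of its two vectors.

\begin{definition}[Hard losses]
For $s=(s_1,\dots,s_r)\in(\R^M)^r$ and $\omega\in\Omega^r$, let $\nu_j=\nu_j(s,\omega)$ be the node of level $j$ with entries $(\omega_i,b(s_i,\theta_i))$, $i<j$. Put
\[
\Phi^\omega_{j,k}(s):=\ip{\psi(s_j)}{\xi_{\nu_j,k}}\prod_{i<j}\chi(s_i,\theta_i).
\]
Let $\Xcal$ be the Euclidean space of tuples $x=(x_1,\dots,x_r)$ of maps $x_j:\Omega^{j-1}\to\R^M$, with $\|x\|^2=\sum_j\E_\omega\|x_j(\omega_{<j})\|^2$. Define
\[
f_k(x):=\E_\omega\sum_{j=1}^r\rho^{-j}\big(q(s_j)-\Phi^\omega_{j,k}(s)\big),\qquad s_j:=\rho^jx_j(\omega_{<j}),\qquad F:=\frac1N\sum_{k=1}^Nf_k ,
\]
with the ratio $\rho$ specified next.
\end{definition}

Each $\Phi^\omega_{j,k}$ is smooth, because the cutoff vanishes near every discontinuity of the rounding. By the product rule, its gradient and Hessian have norm at most $B:=C(rMQ/h)^2$. We take $C\ge1$, so that $B\ge\max\{rM,|\Omega|\}$, and we set $\rho:=1+20B^2$. Thus $\rho=r^{O(1)}$ and $\dim\Xcal\le rM|\Omega|^{r-1}\le\rho^r$.

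\begin{lemma}[Regularity]\label{lem:reg}
For every realization of the tree, each $f_k$ is convex and $2\rho^r$-smooth, with $\|\nabla f_k\|\le(K+3)\sqrt r$. The function $F$ has a minimizer of norm at most $1/2$. Moreover, let $g_j:=(\nabla F(x))_j(\omega_{<j})$ and $\bar\xi_j:=\frac1N\sum_k\xi_{\nu_j,k}$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item if $\|s_j\|>3$, then $\|g_j\|\ge1$;
\item if $\|s_j\|\le3$ and $\chi(s_i,\theta_i)=1$ for all $i<j$, then $\|g_j\|\ge\|s_j-\bar\xi_j\|-0.05$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\omega$, $s$ and a direction $\delta\in(\R^M)^r$. Put $t_j=\|\delta_j\|\,\mathbf 1\{\|s_j\|\le K\}$ and $t_{<j}^2=\sum_{i<j}t_i^2$. Locally, $\Phi^\omega_{j,k}$ does not depend on the blocks with $\|s_i\|>K$. The $(j,j)$ block of its Hessian has norm at most $\sqrt2/4$. Hence
\[
\big|D^2\Phi^\omega_{j,k}[\delta,\delta]\big|\le\tfrac{\sqrt2}4t_j^2+2Bt_jt_{<j}+Bt_{<j}^2\le\tfrac12t_j^2+9B^2t_{<j}^2 ,
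\]
and therefore
\[
\sum_j\rho^{-j}\big|D^2\Phi^\omega_{j,k}[\delta,\delta]\big|\le\Big(\frac12+\frac{9B^2}{\rho-1}\Big)\sum_j\rho^{-j}t_j^2\le\sum_j\rho^{-j}t_j^2 .
\]
Since $t_j^2\le D^2q(s_j)[\delta_j,\delta_j]\le\|\delta_j\|^2$, the second derivative of the integrand of $f_k$ lies between $0$ and $2\sum_j\rho^{-j}\|\delta_j\|^2$. Substituting $s_j=\rho^jx_j$ and averaging gives $0\preceq\nabla^2f_k\preceq2\rho^rI$.

The gradient in $\Xcal$ is
\begin{equation}\label{eq:grad}
(\nabla f_k(x))_j=\nabla q(s_j)-D\psi(s_j)^{\!\top}\xi_{\nu_j,k}\prod_{i<j}\chi(s_i,\theta_i)
-\E_\omega\Big[\sum_{l>j}\rho^{j-l}\nabla_{s_j}\Phi^\omega_{l,k}\,\Big|\,\omega_{<j}\Big].
\end{equation}
The three terms have norms at most $K+1$, $\sqrt2$ and $B/(\rho-1)\le0.05$, which gives the gradient bound. Averaging \eqref{eq:grad} over $k$ gives (i) and (ii).

Finally, $F$ is coercive, since $q$ is coercive and the $\Phi^\omega_{j,k}$ are bounded. At a minimizer, (i) forces $\|s_j\|\le3$ for all $j$ and $\omega$, so $\|x\|^2\le9/(\rho^2-1)\le1/4$.
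\end{proof}

For $S\subset[N]$, let $\Xi_S$ collect the vectors $\xi_{\nu,i}$ with $i\in S$ at \emph{all} nodes $\nu$. It determines the losses $(f_i)_{i\in S}$. Let $\Pi_\nu$ be the orthogonal projection onto $\operatorname{span}\{\xi_{\nu,i}:i\in S\}$.

\begin{lemma}[Unobserved directions]\label{lem:hidden}
Let $|S|\le r$ and $k\notin S$. Condition on $\Xi_S$ and on all vectors at the strict ancestors of a node $\nu$. For every vector $e$ determined by this conditioning with $\|e\|\le1$, the conditional mean of $\ip{e}{(I-\Pi_\nu)\xi_{\nu,k}}^2$ is at most $2/(M-r)$.
\end{lemma}

\begin{proof}
Generate the tuple at each node in two steps, with independent seeds. First draw the vectors indexed by $S$, from the rotation-invariant law with the Gram matrix \eqref{eq:gram} restricted to $S$. Then draw the other vectors from their conditional law.

The first step uses only the restriction of $\sim_\nu$ to $S$. By Definition~\ref{def:tree}, that restriction depends only on vectors indexed by $S$ at the ancestors. Hence $\Xi_S$ is a function of the first-step seeds alone, and the second-step seed at $\nu$ is independent of everything conditioned on.

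The second-step law is invariant under the orthogonal maps that fix the range of $\Pi_\nu$ pointwise. So $(I-\Pi_\nu)\xi_{\nu,k}$ is rotation-invariant in a space of dimension at least $M-r$. Its squared norm is at most $2$, which gives the bound.
\end{proof}

\begin{proposition}[Few losses leave a large gradient]\label{prop:hard}
Let $|S|\le r/2$, and let $x\in\Xcal$ be a measurable function of $\Xi_S$. Then $\|\nabla F(x)\|\ge0.4\sqrt r$ with probability at least $0.88$ over the tree.
\end{proposition}

\begin{proof}
Draw $\omega$ independently of the tree. Write $b_j=b(s_j,\theta_j)$ and $\ell_j(t)=\lfloor t/\tau+\theta'_j\rfloor$, and define the scores $a_{j,k}=\ip{\hat b_j}{\xi_{\nu_j,k}}$. Starting from $S_1=S$, put
\begin{equation}\label{eq:ghost}
a_j:=\frac1{|S_j|+1}\sum_{i\in S_j}a_{j,i},\qquad
S_{j+1}:=\{i\in S_j:\ \ell_j(a_{j,i})=\ell_j(a_j)\}.
\end{equation}
Call level $j$ \emph{regular} if
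\begin{enumerate}[label=(\alph*),leftmargin=22pt,itemsep=1pt]
\item $\chi(s_j,\theta_j)=1$;
\item $\dist(a_j/\tau+\theta'_j,\Z)\ge1/Q'$;
\item $|a_{j,k}-a_j|<\tau/Q'$ for all $k\notin S$.
\end{enumerate}

\emph{Step 1: all levels are regular with probability at least $0.94$.}
The vector $s_j$ is a function of $(\Xi_S,\omega_{<j})$, and $a_j$ is a function of $(\Xi_S,\omega_{<j},\theta_j)$. By \eqref{eq:shift}, conditions (a) and (b) fail with probabilities at most $2M/Q$ and $2/Q'$.

At a regular level $i$, every $k\notin S$ has $\ell_i(a_{i,k})=\ell_i(a_i)$. Suppose that all levels before $j$ are regular. Then $([N]\setminus S)\cup S_j$ is a class of $\sim_{\nu_j}$, and
\[
\Pi_{\nu_j}\xi_{\nu_j,k}=\frac1{|S_j|+1}\sum_{i\in S_j}\xi_{\nu_j,i}\qquad(k\notin S).
\]
Indeed, by \eqref{eq:gram}, both sides have inner product $\mathbf 1\{i\in S_j\}$ with $\xi_{\nu_j,i}$ for every $i\in S$. Consequently $a_{j,k}-a_j=\ip{\hat b_j}{(I-\Pi_{\nu_j})\xi_{\nu_j,k}}$.

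Condition on $\omega$, on $\Xi_S$, and on all vectors at $\nu_1,\dots,\nu_{j-1}$. The first two determine $\nu_j$ and $b_j$, and the three together determine whether the earlier levels are regular. When they are, Lemma~\ref{lem:hidden} and Chebyshev's inequality show that (c) fails with probability at most $2N(Q'/\tau)^2/(M-r)$. Each of the three failure bounds equals $0.02/r$. Summing over the first irregular level proves the claim.

\emph{Step 2: a level that removes no sample has a large gradient.}
Suppose that all levels are regular. Since $|S|\le r/2$, at least $r/2$ levels satisfy $S_{j+1}=S_j$. At such a level, $|a_{j,i}-a_j|<\tau$ for all $i\in S_j$, and \eqref{eq:ghost} gives
\[
|a_j|=\Big|\sum_{i\in S_j}(a_{j,i}-a_j)\Big|\le r\tau/2 .
\]
Together with (c), this yields
\[
|\ip{\hat b_j}{\bar\xi_j}|\le r\tau/2+\tau/Q'+\sqrt2\,|S|/N\le0.04 .
\]
All entries of \eqref{eq:gram} are nonnegative, and those with $k,l\notin S$ are at least $1$. Hence $\|\bar\xi_j\|\ge1-|S|/N\ge0.99$. It follows that $\bar\xi_j$ is at distance at least $0.95$ from every multiple of $b_j$.

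If $\|s_j\|\le3$, then \eqref{eq:round} and Lemma~\ref{lem:reg}(ii) give $\|g_j\|\ge0.85$. Otherwise $\|g_j\|\ge1$ by Lemma~\ref{lem:reg}(i). Thus $\sum_j\|g_j\|^2\ge0.32r$.

\emph{Step 3: averaging over $\omega$.}
By Step 1 and Markov's inequality, with probability at least $0.88$ over the tree, at least half of the $\omega$ make all levels regular. In that case $\|\nabla F(x)\|^2=\E_\omega\sum_j\|g_j\|^2\ge0.16r$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Suppose that $\eps\le c\sigma$, that $\kappa=HR/\eps\ge\kappa_0$, and that
\[
n\le c\,\frac{\sigma^2}{\eps^2}\,\frac{\log\kappa}{\log\log\kappa}.
\]
Then there is $d\le\kappa$ such that, with $W=\R^d$ and $x_0=0$, every learner has $\Prob(\|G(\hat x)\|\ge2\eps)\ge3/4$ on some instance satisfying Assumptions~\ref{ass:basic}--\ref{ass:lip}. In this instance each $G_z$ is the gradient of a smooth convex loss, $\|x^\star\|\le R/2$, and $\sup_x\|G(x)\|\le5(K+3)\eps$.
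\end{theorem}

\begin{proof}
Since $\rho=r^{O(1)}$, we may choose $r\ge2$ of order $\log\kappa/\log\log\kappa$ with $10\rho^r\le\kappa$. Identify $\Xcal$ isometrically with $\R^d$, and put
\[
\alpha=5\eps/\sqrt r,\qquad p=25(K+3)^2\eps^2/\sigma^2 .
\]
For small $c$ we have $p\le1$ and $np\le r/20$.

With probability $1-p$, let the sample loss be zero. Otherwise, let it be $x\mapsto(\alpha R/p)f_k(x/R)$ with $k$ uniform in $[N]$. Then $G(x)=\alpha\nabla F(x/R)$. By Lemma~\ref{lem:reg}, this operator has Lipschitz constant at most $2\alpha\rho^r/R\le H$, has a zero of norm at most $R/2$, and is bounded by $5(K+3)\eps$. Moreover, $\E\|G_z(x)\|^2\le\alpha^2(K+3)^2r/p=\sigma^2$.

By Markov's inequality, the set $S$ of indices of the nonzero samples has $|S|\le r/2$ with probability at least $0.9$. Condition on the sampled indices and on the learner's randomness, which are independent of the tree. Then $\hat x$ is a function of $\Xi_S$. Proposition~\ref{prop:hard} gives $\|G(\hat x)\|\ge0.4\alpha\sqrt r=2\eps$ with overall probability at least $0.9\cdot0.88>3/4$. Some fixed realization of the tree does at least as well.
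\end{proof}

Hence no sample size that is independent of $H$ and of the dimension suffices. When $\sigma/\eps$ is a fixed constant, the individual hard losses are even $O(\sigma)$-Lipschitz and $O(H)$-smooth.

\begin{remark}[Strong and weak gaps]
Restrict the hard instances to the ball $W=B(0,R)$. By monotonicity, the strong gap at $x\in W$ is
\[
\ip{G(x)}{x}+R\|G(x)\|\ \ge\ \ip{G(x)}{x^\star}+R\|G(x)\|\ \ge\ \tfrac R2\|G(x)\|.
\]
So Theorem~\ref{thm:lower} also applies to reaching an expected strong gap of $\eps R/2$. On the same instances, averaged stochastic gradient descent reaches expected excess risk $\eps R$ with $O(\sigma^2/\eps^2)$ samples \citep{nemirovski2009}.
\end{remark}

\section{Localization via replayed multipliers}

The upper bound rests on a stochastic proximal iteration with geometrically decreasing steps. Each new sample is first centered by a multiplier, which is computed by replaying the past trajectory on that sample.

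\begin{definition}[Replayed multiplier method]\label{def:alg}
Fix $\beta\in(0,1/8]$ and $\lambda_0>0$. Set $\lambda_t=\lambda_0(1-\beta)^{-t}$, $\eta_t=2\beta/\lambda_{t+1}$ and $u_0\equiv0$. Given independent samples $z_0,\dots,z_{T-1}$, define, for $t<T$ and every $z$,
\[
y_t(z)=J_{\eta_tG_z}\big(x_t+\eta_tu_t(z)\big),\qquad
e_t(z)=\frac{x_t-y_t(z)}{\eta_t},\qquad
u_{t+1}(z)=u_t(z)+\beta e_t(z),
\]
and set $x_{t+1}=\frac12\big(x_t+y_t(z_t)\big)\in W$.
\end{definition}

The functions $u_t$ need not be stored. The point $y_t(z_t)$ is computed from $x_0,\dots,x_t$ with $t+1$ resolvents of $G_{z_t}$, so the method uses $T(T+1)/2$ single-sample resolvents in total.

The multiplier step is a relaxed form of progressive hedging \citep{rockafellar1991} and resembles Point-SAGA \citep{defazio2016}. The growing weights $\lambda_t$ play the role of recursive regularization \citep{allenzhu2018}. The proof uses a recursive mean estimate of the kind introduced in \citep{nguyen2017}.

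\begin{theorem}[Localization]\label{thm:local}
Under Assumption~\ref{ass:basic}, there are a random point $y\in W$ and a vector $v\in G(y)+\Ncal_W(y)$ such that
\begin{equation}\label{eq:main}
\E\|v\|^2+4\lambda_T^2\,\E\|x_T-y\|^2\le8\beta\sigma^2+8\lambda_0\,\E\ip{v}{x_0-y}.
\end{equation}
If Assumption~\ref{ass:dist} also holds, then
\begin{equation}\label{eq:mainR}
\E\|v\|^2+8\lambda_T^2\,\E\|x_T-y\|^2\le16\beta\sigma^2+64\lambda_0^2R^2 .
\end{equation}
\end{theorem}

\begin{proof}
For functions of $z$, let $\ip{\cdot}{\cdot}_P$ and $\|\cdot\|_P$ refer to $L^2(P;\R^d)$, and let a bar denote the $P$-mean. Since $x_0=J_{\eta_tG_z}(x_0+\eta_tG_z(x_0))$, we have
\[
\|y_t(z)-x_0\|\le\|x_t-x_0\|+\eta_t\|u_t(z)-G_z(x_0)\|.
\]
By induction, all the random vectors and functions below are square-integrable.

\emph{Step 1: the comparison point.}
Put $m_t=\beta\sum_{i<t}e_i(z_i)$. The update of $x_t$ reads
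\begin{equation}\label{eq:update}
\lambda_{t+1}(x_{t+1}-x_t)=-\beta e_t(z_t)=-(m_{t+1}-m_t).
\end{equation}
Let $y=J_{G/\lambda_T}(x_T+m_T/\lambda_T)$ and $v=m_T+\lambda_T(x_T-y)$, so that $v\in G(y)+\Ncal_W(y)$. Define
\[
u^\star(z)=v+G_z(y)-G(y)\ \in\ G_z(y)+\Ncal_W(y).
\]
For every realization of the sample, $u^\star$ has $P$-mean $v$ and $\|u^\star\|_P^2\le\|v\|^2+\sigma^2$.

Set $w_t=\lambda_{t+1}(x_t-y)$ and $U_t=m_t+\lambda_t(x_t-y)$. From \eqref{eq:update} and $\lambda_t=(1-\beta)\lambda_{t+1}$ we obtain
\begin{equation}\label{eq:U}
U_{t+1}=m_t+w_t,\qquad U_{t+1}-U_t=\beta w_t,\qquad U_0=\lambda_0(x_0-y),\qquad U_T=v .
\end{equation}

\emph{Step 2: a pathwise inequality.}
The definition of the resolvent gives $u_t(z)+e_t(z)\in(G_z+\Ncal_W)(y_t(z))$, where $y_t(z)=x_t-\eta_te_t(z)$. Monotonicity for each $z$ therefore gives
\[
\ip{u_t+e_t-u^\star}{x_t-y-\eta_te_t}_P\ge0 .
\]
After multiplication by $\beta\lambda_{t+1}$, this becomes
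\begin{equation}\label{eq:mono}
2\beta^2\ip{u_t+e_t-u^\star}{e_t}_P\le\beta\ip{\bar u_t+\bar e_t-v}{w_t}.
\end{equation}
Since $u_{t+1}=u_t+\beta e_t$, the left side of \eqref{eq:mono} equals
\[
\beta\big(\|u_{t+1}-u^\star\|_P^2-\|u_t-u^\star\|_P^2\big)+(2-\beta)\beta^2\|e_t\|_P^2 .
\]
By \eqref{eq:U}, the right side equals
\begin{align*}
&\ip{\bar u_t-v}{U_{t+1}-U_t}+\ip{\bar u_{t+1}-\bar u_t}{U_{t+1}-m_t}\\
&\qquad=\ip{\bar u_{t+1}-v}{U_{t+1}}-\ip{\bar u_t-v}{U_t}-\beta\ip{\bar e_t}{m_t}.
\end{align*}
Summing over $t<T$ and discarding the nonnegative term $\beta\|u_T-u^\star\|_P^2$ gives
\begin{equation}\label{eq:path}
(2-\beta)\beta^2\sum_{t<T}\|e_t\|_P^2+\beta\sum_{t<T}\ip{\bar e_t}{m_t}+\|v\|^2-\ip{\bar u_T}{v}
\le\beta(\sigma^2+\|v\|^2)+\lambda_0\ip{v}{x_0-y}.
\end{equation}

\emph{Step 3: expectations.}
The point $y$ depends on the whole sample, but it does not occur in the two sums of \eqref{eq:path}. Let $V=\beta^2\sum_{t<T}\E\|e_t\|_P^2$. Since $e_t(\cdot)$ and $m_t$ depend only on $z_0,\dots,z_{t-1}$,
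\[
\E\|m_{t+1}\|^2-\E\|m_t\|^2=2\beta\,\E\ip{\bar e_t}{m_t}+\beta^2\,\E\|e_t\|_P^2 .
\]
Hence $\beta\sum_{t<T}\E\ip{\bar e_t}{m_t}=\frac12(\E\|m_T\|^2-V)$. Likewise,
\[
\zeta:=\bar u_T-m_T=\beta\sum_{t<T}\big(\bar e_t-e_t(z_t)\big)
\]
is a sum of martingale differences, so $\E\|\zeta\|^2\le V$. We also have
\[
\tfrac12\|m_T\|^2+\|v\|^2-\ip{\bar u_T}{v}
=\tfrac12\|m_T-v\|^2+\tfrac12\|v\|^2-\ip{\zeta}{v}
\ge\tfrac12\|m_T-v\|^2+\tfrac14\|v\|^2-\|\zeta\|^2 .
\]
Taking expectations in \eqref{eq:path} now yields
\[
\big(\tfrac12-\beta\big)V+\tfrac12\E\|m_T-v\|^2+\big(\tfrac14-\beta\big)\E\|v\|^2\le\beta\sigma^2+\lambda_0\,\E\ip{v}{x_0-y}.
\]
As $\beta\le1/8$ and $v-m_T=\lambda_T(x_T-y)$, this proves \eqref{eq:main}.

Under Assumption~\ref{ass:dist}, monotonicity gives $\ip{v}{y-x^\star}\ge0$, so $\ip{v}{x_0-y}\le R\|v\|$. Then \eqref{eq:mainR} follows from $8\lambda_0R\|v\|\le\frac12\|v\|^2+32\lambda_0^2R^2$.
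\end{proof}

The right side of \eqref{eq:mainR} does not grow with $T$. The total variance $V$ of the estimate $m_T$ is absorbed by the first sum in \eqref{eq:path}, which comes from the monotonicity of the individual samples. The noise is therefore paid for once, however many scales the method crosses. With
\begin{equation}\label{eq:params}
\beta=\min\Big\{\frac18,\frac{\eps^2}{800\sigma^2}\Big\},\qquad\lambda_0=\frac{\eps}{60R},
\end{equation}
inequality \eqref{eq:mainR} implies
\begin{equation}\label{eq:small}
\E\|v\|^2+8\lambda_T^2\,\E\|x_T-y\|^2\le\eps^2/25 .
\end{equation}

\begin{corollary}[Distance to the $\eps$-solutions]\label{cor:local}
Let $\eps\le c\sigma$, and suppose that $L:=n\eps^2/\sigma^2\ge2$. Over the instances satisfying Assumptions~\ref{ass:basic} and~\ref{ass:dist}:
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item the method with parameters \eqref{eq:params} has $\dist(x_n,\Scal_\eps)\le60Re^{-L/800}$ with probability at least $24/25$;
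\item in a suitable dimension, every learner has $\dist(\hat x,\Scal_\eps)\ge Re^{-CL\log L}$ with probability at least $3/4$ on some instance.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $T=n$. By \eqref{eq:small} and Markov's inequality, with probability at least $24/25$ we have $\|v\|\le\eps$ and $\|x_n-y\|\le\eps/\lambda_n\le60Re^{-\beta n}$.

(ii) Apply Theorem~\ref{thm:lower} with $\kappa=e^{CL\log L}$ for a large $C$, and with $H=\kappa\eps/R$. If $\|G(\hat x)\|\ge2\eps$, then $\dist(\hat x,\Scal_\eps)\ge\eps/H=R/\kappa$.
\end{proof}

\section{Residual bounds from Lipschitz continuity}

Once $\lambda_T\ge H$, closeness to an $\eps$-solution controls the value of $G$. One projected step then supplies the normal vector needed in the constrained case.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:basic}--\ref{ass:lip}, there is a learner with $\E\res(\hat x)^2\le\eps^2$ that uses
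\[
O\Big(\Big(1+\frac{\sigma^2}{\eps^2}\Big)\log(2+\kappa)\Big)
\]
samples. Consequently, for $\eps\le c\sigma$ and $\kappa\ge\kappa_0$,
\begin{equation}\label{eq:final}
c\,\frac{\sigma^2}{\eps^2}\,\frac{\log\kappa}{\log\log\kappa}\ \le\ n^\star\ \le\ C\,\frac{\sigma^2}{\eps^2}\,\log\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Run the method with parameters \eqref{eq:params} for $T=\lceil\beta^{-1}\log(2+H/\lambda_0)\rceil$ steps, so that $\lambda_T\ge H$. Let $\hat G$ be the average of $G_z(x_T)$ over $\lceil1/\beta\rceil$ fresh samples, and return
\[
\hat x=\operatorname{proj}_W\big(x_T-\hat G/H\big).
\]
The error $\delta=\hat G-G(x_T)$ satisfies $\E\|\delta\|^2\le\beta\sigma^2\le\eps^2/800$.

The optimality condition of the projection gives $H(x_T-\hat x)-\hat G\in\Ncal_W(\hat x)$. Hence
\[
\res(\hat x)\le\|G(\hat x)-\hat G+H(x_T-\hat x)\|\le2H\|\hat x-x_T\|+\|\delta\|.
\]
The pair $(y,v)$ of Theorem~\ref{thm:local} satisfies $y=\operatorname{proj}_W(y+(v-G(y))/H)$. Since the projection is $1$-Lipschitz,
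\[
H\|\hat x-y\|\le2H\|x_T-y\|+\|\delta\|+\|v\| .
\]
Combining these bounds, $\res(\hat x)\le6H\|x_T-y\|+3\|\delta\|+2\|v\|$. By \eqref{eq:small} and Minkowski's inequality,
\[
\big(\E\res(\hat x)^2\big)^{1/2}\le\Big(\frac6{5\sqrt8}+\frac3{\sqrt{800}}+\frac25\Big)\eps<\eps .
\]
The learner uses $T+\lceil1/\beta\rceil$ samples. The lower bound in \eqref{eq:final} follows from Theorem~\ref{thm:lower}.
\end{proof}

Only the mean operator needs to be Lipschitz. The theorem counts samples and uses their resolvents, so it makes no claim about the number of first-order oracle calls.

\section{Convex risk minimization as a special case}

Foster et al.\ \citep{foster2019} consider two normalizations of a convex risk: by the initial distance and by the initial suboptimality. Our bounds cover both.

\begin{corollary}[Stationary points of convex risks]
Let $W=\R^d$, and restrict Assumptions~\ref{ass:basic} and~\ref{ass:lip} to $G_z=\nabla f_z$ and $G=\nabla\mathcal L$, where the losses $f_z$ are convex and $\mathcal L=\E f_z$. For $\eps\le c\sigma$ and $\kappa$ larger than an absolute constant, the sample complexity of reaching $\E\|\nabla\mathcal L(\hat x)\|\le\eps$ satisfies \eqref{eq:final} in each of the following cases:
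\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item a minimizer lies within distance $R$ of $x_0$, and $\kappa=HR/\eps$;
\item $\mathcal L(x_0)-\inf\mathcal L\le\Delta$, and $\kappa=H\Delta/\eps^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (i) is contained in Theorems~\ref{thm:lower} and~\ref{thm:upper}.

In case (ii), we have $v=\nabla\mathcal L(y)$, and convexity gives $\ip{v}{x_0-y}\le\mathcal L(x_0)-\mathcal L(y)\le\Delta$. Take $\beta$ as in \eqref{eq:params} and $\lambda_0=\eps^2/(900\Delta)$. Then \eqref{eq:main} implies \eqref{eq:small}, and the proof of Theorem~\ref{thm:upper} applies unchanged.

For the lower bound, use Theorem~\ref{thm:lower} with $R=\Delta/(5(K+3)\eps)$. The hard risk is $5(K+3)\eps$-Lipschitz and has a minimizer within distance $R$ of $x_0$. Its initial suboptimality is therefore at most $\Delta$.
\end{proof}

\section{Conclusion}

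Smoothness cannot be dispensed with in the dimension-free sample complexity of stationary points of convex risks, which answers the question of \citep{foster2019}. Its cost is one logarithm of the condition number, up to a factor $\log\log\kappa$, and constrained monotone variational inequalities obey the same two bounds. We have not closed this last factor. It comes from the ratio $\rho=r^{O(1)}$ between consecutive scales in Section~\ref{sec:lower}, and a construction with a bounded ratio would remove it.

\end{document}
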